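# Global optimization of planar Helmholtz scatterers at a fixed frequency in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much work it takes to close the gap between primal and dual bounds for the bilinear design problem governed by the two-dimensional Helmholtz equation. The control is real-valued, box-constrained, and not regularized. The objective is either a Lipschitz function of the scattering matrix of one plane wave and finitely many point sources outside the design region, or the field energy in a remote disc or rectangle. For fixed data, with no restriction on wave number or contrast, we prove that a binary design and a dual bound within $\varepsilon$ of its objective value can be computed with $\exp(\log^C(1/\varepsilon))$ operations. The constant $C$ depends on the data and is not explicit.

The main step is a regularity result, derived from the second-order optimality condition: nearly optimal designs can be chosen with interfaces of polylogarithmic length. Dynamic programming over local averages of the state then finds a design that is almost as good. It also follows that a total variation penalty with small weight $\alpha$ raises the optimal value by at most $\alpha\log^C(1/\alpha)$.

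## 1 Introduction

Local methods produce good designs for wave scattering problems, but they do not tell how far these are from the global optimum [10]. Leyffer and Manns [19] obtain approximate dual bounds for bilinear control problems from locally averaged McCormick inequalities; see also [16]. Pokotylo and Manns [22] extend this approach to the Helmholtz equation with small wave number. Their error terms depend on the total variation of a minimizer, and the gap of the McCormick relaxation itself is not estimated. Lagrangian dual bounds [2, 10, 18] are often close in experiments, but are not guaranteed to be so either.

Complete search does close the gap [15]. However, enumerating the controls on a sufficiently fine grid takes $\exp(\varepsilon^{-c})$ operations for accuracy $\varepsilon$, and discretized design problems with general system matrices are NP-hard [3]. We show that the planar Helmholtz problem at a fixed frequency is much easier than this suggests.

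We use the state equation of [22]. Let $\Omega\subset\mathbb R^2$ be an open square containing the closure of the design region $D=(0,1)^2$. Fix $k>0$, $q>0$, and real numbers $w_\ell<w_u$. Controls in
$$W_{\rm ad}=\{w\in L^\infty(D): w_\ell\le w\le w_u\text{ a.e.}\}$$
are extended by zero, and $V_w=k^2(1+qw)$. An incident field $\phi$ produces the scattered field $u^s\in H^1(\Omega,\mathbb C)$ with
$$\int_\Omega\nabla u^s\cdot\nabla\bar v-\int_\Omega V_wu^s\bar v-\mathrm ik\int_{\partial\Omega}u^s\bar v=k^2q\int_Dw\phi\bar v\quad\text{for all }v\in H^1(\Omega,\mathbb C).\tag{1.1}$$
Let $\phi_0=\exp(\mathrm ik\,d\cdot x)$ with $|d|=1$. Let $\phi_1,\dots,\phi_m$ be the fields, for $w=0$, of unit point sources at distinct points $z_1,\dots,z_m\in\Omega\setminus\overline D$. We write $u_i(w)=\phi_i+u_i^s$ for the total fields. The scattering matrix is
$$S_{ij}(w)=k^2q\int_Dw\,\phi_i\,u_j(w),\qquad 0\le i,j\le m .$$
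For $i\ge1$, this entry is the $j$-th scattered field at $z_i$. The first model problem is
$$\min_{w\in W_{\rm ad}}J(w):=\Phi(S(w)),\tag{OCP$_S$}$$
where $\Phi$ is Lipschitz on bounded sets and need not be convex. The second is a cloaking problem of the type studied in [14],
$$\min_{w\in W_{\rm ad}}J(w):=\tfrac12\|u_0(w)\|^2_{L^2(D_0)},\tag{OCP$_T$}$$
where $m=0$ and $D_0$ is a disc or rectangle with $\overline{D_0}\subset\Omega\setminus\overline D$. In both cases, $J^*$ denotes the optimal value.

**Theorem 1.1.** *Fix the data of* (OCP$_S$) *or* (OCP$_T$)*. There are $C,\varepsilon_0>0$ and an algorithm, depending on these data, that computes for every $\varepsilon\le\varepsilon_0$ a $\{w_\ell,w_u\}$-valued control $w_\varepsilon$ and a number $\underline J$ with*
$$\underline J\le J^*\le J(w_\varepsilon)\le\underline J+\varepsilon .$$
*It uses at most $\exp(\log^C(1/\varepsilon))$ arithmetic operations and evaluations of $J$ to accuracy $\varepsilon/4$.*

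Each evaluation amounts to finite-element solves of polynomial size and, for (OCP$_S$), one call of $\Phi$.

The reason behind the theorem is that good scatterers need no microstructure. A *binary pixel control* takes one of the values $w_\ell,w_u$ on each cell of the square grid on $D$ with mesh size $h\in2^{-\mathbb N}$. Its *interface* $\Sigma$ consists of $\partial D$ and the edges across which it jumps. Let $\mathcal N(A,s)$ be the least number of discs of radius $s$, centered in $A$, that cover $A$.

**Theorem 1.2.** *Fix the data. There are $\kappa,h_0>0$ such that the following holds for $h\le h_0$ and $L=\log(1/h)$.*

1. *For* (OCP$_S$) *and every $w\in W_{\rm ad}$, there is a binary pixel control $w_h$ with $|S(w_h)-S(w)|\le hL^\kappa$.*
2. *For* (OCP$_T$)*, there is a binary pixel control $w_h$ with $J(w_h)\le J^*+hL^\kappa$.*

*In both cases, $w_h$ can be chosen such that*
$$\mathcal N(\Sigma\cap B_r(x),s)\le L^\kappa\,r/s\qquad\text{for all }x\in\mathbb R^2\text{ and }h\le s\le r.\tag{1.2}$$

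The number $\underline J$ is also a dual bound for the penalized problem of [22], and we can estimate its gap.

**Corollary 1.3.** *For fixed data of either problem and all small $\alpha>0$, the minimum of $J+\alpha\operatorname{TV}$, over $W_{\rm ad}$ or over binary controls, lies in $[J^*,\,J^*+\alpha\log^C(1/\alpha)]$.*

In the Born approximation, $S$ is linear in $w$, and the designs in Theorem 1.2 come from the Markov moment problem [17]. They are sublevel sets of analytic functions. For the full equation, the switching function is the real part of a sum of products of fields. It is not analytic and has no evident unique continuation property. We control its zero set through the second variation instead. Where the switching function degenerates in all directions, the leading part of the Hessian contains a harmonic polynomial and is therefore indefinite. This limits the number of degenerate points on lines in a suitable direction.

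Several ingredients have precedents. Second variations exclude singular arcs in bilinear control in [20] and bound the perimeter of nonlocal minimal surfaces in [9]. The local expansions go back to [6, 13]. Comparing them at different centers is the cone-splitting idea of [8]. The dynamic program follows the separator schemes of Arora [5] and Mitchell [21], and our compression of traces is an $hp$-approximation as in [12]. We are not aware of an earlier version of either theorem.

Section 2 fixes the notation. Section 3 presents the algorithm and analyzes it under an assumption on the interface. Section 4 verifies this assumption, and Section 5 concludes. Four auxiliary lemmas are proved in the appendix.

## 2 Notation and Constants

The positive constants $c,C$ depend on the data, but never on $w$ or $h$. They depend on $\Phi$ only through a Lipschitz constant. We write $A\simeq B$ if $cA\le B\le CA$. The mesh size is always small enough, so that constant factors can be absorbed into powers of $L=\log(1/h)$.

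Passing to a subset, multiplying the radius by a constant, or moving the centers into the covered set costs a constant factor in $\mathcal N$. A constant factor that is lost $O(\log L)$ times amounts to $L^C$.

We fix an auxiliary source point $z_{m+1}\in\Omega\setminus\overline D$, distinct from the others. We also fix an open square $U\supset\overline D$ whose closure lies in $\Omega$ and avoids all $z_i$ and $\overline{D_0}$.

**Solutions.** A *solution* is a function $v\in H^2_{\rm loc}$ with $\Delta v+V_wv=0$. Since $V_w$ is real, $\operatorname{Re}v$ and $\operatorname{Im}v$ are solutions too.

We use unique continuation, including the following quantitative form [1, 11]. Let $O\subset\mathbb R^N$ be open and connected, $K\subset O$ compact, and $\Lambda\ge1$. There are $c>0$ and $\beta\in\mathbb N$ such that every $v\in H^2_{\rm loc}(O)$ with $|\Delta v|\le\Lambda|v|$, $|v|\le\Lambda$, and $\max_K|v|\ge1/\Lambda$ satisfies
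$$\sup_{B_t(x)}|v|\ge ct^\beta\qquad\text{for }x\in K,\ t\le c.\tag{2.1}$$

**Operators.** Let $G_wf$ solve $-\Delta u-V_wu=f$ in $\Omega$ with $\partial_nu=\mathrm iku$ on $\partial\Omega$. We also write $G_w(x,y)$ for the kernel of $G_w$, which is symmetric.

**Lemma 2.1.** *The following statements hold uniformly in $w\in W_{\rm ad}\cup\{0\}$.*

1. *$G_w:L^2(\Omega)\to H^1(\Omega)$ is well defined and bounded.*
2. *$G_w(x,y)+\frac1{2\pi}\log|x-y|$ is bounded and Lipschitz on $U\times U$.*
3. *The fields $u_i(w)$ and $G_w(\cdot,z)$, $z\in D_0$, are bounded in $C^{1,1/2}(\overline U)$.*

*Moreover, if $w_n\rightharpoonup^*w$ and $f_n\rightharpoonup f$ in $L^2(\Omega)$, then $G_{w_n}f_n\to G_wf$ locally uniformly.*

*Proof.* Test the homogeneous problem with its solution $u$. The imaginary part gives $u=0$ on $\partial\Omega$. The extension by zero is then a solution in the plane, so $u=0$. Gårding's inequality and the Fredholm alternative give existence.

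If $w_n\rightharpoonup^*w$ and $u_n\rightharpoonup u$ in $H^1$, then $V_{w_n}u_n\rightharpoonup V_wu$ in $L^2$. With uniqueness and the weak-$*$ compactness of $W_{\rm ad}$, this yields the uniform bound by contradiction. With interior $H^2$-estimates, it also yields the continuity statement.

Finally, let $E_y=-\frac1{2\pi}\log|\cdot-y|$, with $y$ in a compact subset of $\Omega$. Let $\chi\in C_c^\infty(\Omega)$ equal one near this subset. Then $G_w(\cdot,y)=\chi E_y+G_wf_y$, where $f_y=(\Delta+V_w)(\chi E_y)+\delta_y$ is bounded in $L^4$. Interior $W^{2,4}$-estimates and symmetry give 2 and 3. ∎

Subtracting the state equations for two controls and using the symmetry of $G_0$ gives
$$\begin{aligned}u_j(w')-u_j(w)&=G_{w'}\big((V_{w'}-V_w)u_j(w)\big),\\ S_{ij}(w')-S_{ij}(w)&=\int_D(V_{w'}-V_w)\,u_i(w')\,u_j(w).\end{aligned}\tag{2.2}$$
The matrix $S$ is symmetric. The maps $S$ and $J$ are weak-$*$ continuous, and Lipschitz with respect to the $L^1$-norm. In particular, $J^*$ is attained.

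## 3 Dynamic programming with local averaging

The algorithm has three stages. It replaces the PDE by cellwise tests on local averages, restricts these averages to a small dictionary, and searches recursively over rectangles.

**Stage 1.** Fix a square $D'$ with dyadic corners such that $\overline D\subset D'$ and $\overline{D'}\subset U$, and extend the grid to $D'$. A *label* of an edge $E$ is a pair $(y_E,\sigma_E)\in\mathbb C^2$, where $\sigma_E$ changes sign with the orientation of the normal $n_E$. The *exact label* of a solution $v$ consists of the averages of $v$ and $\partial_nv$ over $E$.

For a cell with outward normals $n_E$, put $\bar y=\frac14\sum_Ey_E$ and $\bar\sigma=\frac12\sum_E\sigma_En_E$. Here the bars denote averages. The labels *pass the test* for the cell value $V$ of the potential if
$$\Big|y_E-\bar y-\frac h2\bar\sigma\cdot n_E\Big|\le\tau h\ \text{ for all four edges},\qquad\Big|\sum_E\sigma_E+hV\bar y\Big|\le\tau h,\tag{3.1}$$
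where $\tau=C_*h^{1/2}$. Consider a pixel control and one of the fields in Lemma 2.1 (3). By Taylor's formula and the divergence theorem, all labels within $h^2$ of its exact labels are bounded by $C_*$ and pass the test if $C_*$ is large. We fix such a $C_*$.

**Lemma 3.1.** *If two labelings are bounded by $C_*$ and pass all tests in $D'$ for the same pixel control, then*
$$\Big|h\sum_{E\subset\partial D'}(\sigma_Ey_E'-y_E\sigma_E')\Big|\le C\tau .$$

*Proof.* On each cell, (3.1) gives
$$\sum_E\sigma_Ey'_E=-hV\bar y\,\bar y'+h\,\bar\sigma\cdot\bar\sigma'+O(\tau h).$$
The main term is symmetric in the two labelings. Subtract the same identity with the labelings interchanged, multiply by $h$, and sum over the $O(h^{-2})$ cells. The interior edges cancel. ∎

**Stage 2.** From now on, each edge carries one label for each of the $m+1$ incident fields. A labeling of a grid segment belongs to the *dictionary* if it is bounded by $C_*$ and the segment splits into at most $L^{\kappa+2}$ blocks of consecutive edges with the following property. On each block, every entry is a polynomial of degree at most $L^2$ in the coordinate of the edge midpoint. The real and imaginary parts of its coefficients are binary fractions with at most $L^4$ digits.

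The dictionary is closed under restriction to subsegments. It has at most $\exp(L^{\kappa+9})$ elements per segment.

**Stage 3.** We build a table with one entry for each grid rectangle $R\subset D'$ and each choice of dictionary labelings of its four sides. The entry is either empty or stores one binary pixel control on $R\cap D$.

- For a single cell in $D$, store a value in $\{w_\ell,w_u\}$ for which all $m+1$ labelings pass the test, if there is one. For a cell outside $D$, only the value $w=0$ is tested.
- For a larger rectangle, try all cuts along a grid line and all dictionary labelings of the cut. If both resulting entries are nonempty for some choice, store the union of their controls for one such choice.

Let $\mathcal W_h$ be the list of controls stored for $R=D'$. It is computed with $\exp(L^C)$ operations and does not depend on $\Phi$.

**Assumption 3.2** (Assumption on the interface). *The binary pixel control $w_h$ satisfies* (1.2).

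**Proposition 3.3.** *Under Assumption 3.2, there is $w'\in\mathcal W_h$ with $|S(w')-S(w_h)|\le Ch^{1/2}$ and, for* (OCP$_T$)*, $\|u_0(w')-u_0(w_h)\|_{L^\infty(D_0)}\le Ch^{1/2}$.*

*Proof.* **Compression.** Call a block $I$ *clean* if the disc of radius $C_1|I|$ about its midpoint lies in $U$ and avoids $\Sigma$. In this disc, $u_j(w_h)$ and its first derivatives are bounded solutions of an equation with constant coefficients. If $C_1$ is large, their derivatives of order $i$ are bounded by $C\,i!\,|I|^{-i}$ on $I$.

Their Taylor polynomials of degree $\lfloor L^2\rfloor$ therefore have error $o(h^2)$ on $I$, and coefficients of size at most $(C/h)^{L^2}$. Edge averages of a polynomial are polynomials in the midpoint. Thus, if a segment splits into at most $L^{\kappa+2}$ blocks that are clean or single edges, its exact labels are within $h^2$ of a dictionary element. We call such a segment *cheap*. The sides of $D'$ are cheap.

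**Existence of cheap cuts.** Let $R$ have longer side $r\ge2h$, and consider the at least $r/(2h)$ cuts orthogonal to this side. Bisect each cut repeatedly until all blocks are clean or single edges. There are $O(L)$ generations.

Consider a generation with block length $\simeq s\ge h$. Apart from $O(1)$ long blocks per cut, a block that is split lies within distance $Cs$ of $\Sigma$. By (1.2), the relevant part of $\Sigma$ is covered by $CL^\kappa r/s$ discs of radius $s$. Each disc is within distance $Cs$ of at most $Cs/h$ blocks of this generation, counted over all cuts. The total number of split blocks is therefore at most $CL^{\kappa+1}r/h$, and some cut is cheap.

**Conclusion.** Decompose $D'$ into cells by successive cheap cuts. Every edge lies on exactly one cut or side of $D'$. Give these segments dictionary labels within $h^2$ of the exact labels of the $u_j(w_h)$. All tests are passed for $w_h$, so by induction all entries of this decomposition are nonempty. Let $w'$ be the control stored for $D'$ with these boundary labels.

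By construction of the table, the same boundary labels extend to bounded labelings that pass all tests for $w'$. Let $v$ be $u_i(w')$ or $G_{w'}(\cdot,z)$ with $z\in D_0$. Green's formula and Lemma 3.1, applied to such an extension and the exact labels of $v$, give
$$\int_D(V_{w'}-V_{w_h})\,u_j(w_h)\,v=\int_{\partial D'}\big(v\,\partial_nu_j(w_h)-u_j(w_h)\,\partial_nv\big)=O(h^{1/2}).$$
The claim follows from (2.2). ∎

**Lower bounds.** Theorem 1.1 now follows from Theorem 1.2. Choose $h\simeq\varepsilon^2$ with a small enough constant. Then $\mathcal W_h$ contains a control with objective value at most $J^*+\varepsilon/2$. Evaluate $J$ on $\mathcal W_h$ to accuracy $\varepsilon/4$. Let $w_\varepsilon$ attain the least computed value $\hat J$, and put $\underline J=\hat J-3\varepsilon/4$.

## 4 Verification of the assumption for the model problems

We prove Theorem 1.2 by rounding a minimizer of a slightly regularized problem.

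### 4.1 Optimality conditions

We first exclude standing waves, which could make the switching function vanish identically.

**Lemma 4.1.** *Let $K=\{z_1,\dots,z_{m+1}\}$ or $K=\overline{D_0}$. Let $f$ be a complex measure on $K$, $c_0\in\mathbb C$, and $u=c_0u_0(w)+G_wf$. If $\operatorname{Re}u=0$ in $D$, then $c_0=0$ and $u=0$ in $\Omega\setminus K$.*

*Proof.* By unique continuation, $u=\mathrm iv$ with real $v$ in the connected set $\Omega\setminus K$. Put $\phi=c_0\phi_0$. On a side of $\Omega$ with $a=d\cdot n$, the boundary condition $\partial_nu-\mathrm iku=\mathrm ik(a-1)\phi$ becomes
$$v=(1-a)\operatorname{Im}\phi,\qquad\partial_nv=k(a-1)\operatorname{Re}\phi .\tag{4.1}$$
Choose a side with $a>0$. If $a=1$, then $v$ has zero Cauchy data and vanishes. Equation (4.1) on the opposite side gives $c_0=0$.

If $a<1$, let $\phi^*$ be the mirror image of $\phi$ in this side. Uniqueness for the Cauchy problem gives $v=\operatorname{Im}(A\phi+B\phi^*)$ in a collar of $\partial\Omega$, where $A=-(1-a)^2/(2a)$ and $B=1-a-A$. The opposite side gives such a representation with $A=(1+a)^2/(2a)$. The mirror waves do not have the directions $\pm d$, and the two values of $A$ differ. So again $c_0=0$.

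Now (4.1) gives $v=0$. ∎

For (OCP$_S$), let $v_i=u_i(w)$ for $0\le i\le m+1$. For (OCP$_T$), let $v_0=u_0(w)$ and let $v_1=G_w(\overline{v_0}\,1_{D_0})$ be the adjoint state.

The real and imaginary parts of the $v_i$ are linearly independent on $D$. For (OCP$_S$), this follows from Lemma 4.1 and the singularities at the $z_i$. For (OCP$_T$), a dependence would force $v_1=0$ outside $\overline{D_0}$. Then
$$\int_{D_0}|v_0|^2=-\int_\Omega(\Delta v_1+V_wv_1)\,v_0=0,$$
so $v_0$ would vanish identically, contrary to Lemma 4.1.

For a complex symmetric matrix $Y$ with $|Y|=1$, define
$$\tilde Q(x,y)=\sum_{i,j}Y_{ij}v_i(x)v_j(y),\qquad Q=\operatorname{Re}\tilde Q,\qquad g(x)=Q(x,x),$$
and let $M(x,t)=\sup_{B_t(x)\times B_t(x)}|Q|$. By linear independence, $Q\ne0$ on $D\times D$. By compactness and Lemma 2.1, $\max_{\overline D\times\overline D}|Q|\ge c$ uniformly in $w$ and $Y$. Moreover, $|\Delta Q|\le C|Q|$ in $U\times U\subset\mathbb R^4$. Hence (2.1) yields $\beta\in\mathbb N$, independent of $w$ and $Y$, such that
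$$M(x,t)\ge ct^\beta\qquad\text{for }x\in\overline D,\ t\le c.\tag{4.2}$$

For (OCP$_T$), put $F=J$. For (OCP$_S$), let $w^\dagger$ be the control to be approximated and put
$$F(w)=\tfrac12|S(w)-S(w^\dagger)|^2+h^2\operatorname{Re}S_{m+1,m+1}(w).$$
Here the Frobenius norm involves only the indices $0,\dots,m$. Let $[V_\ell,V_u]$ be the admissible range of $V_w$ in $D$, with midpoint $V_c$. Let $\bar w$ minimize
$$F(w)+\tfrac12h^{\beta+6}\|V_w-V_c\|_{L^2(D)}^2$$
over $W_{\rm ad}$. Comparison with $w^\dagger$, or with a minimizer of $J$, gives
$$|S(\bar w)-S(w^\dagger)|\le Ch,\qquad\text{respectively}\qquad J(\bar w)\le J^*+Ch.\tag{4.3}$$

From now on, $G$, $V$, and the $v_i$ belong to $\bar w$. By (2.2), the derivatives of $F$ with respect to $V$ in a real direction $\zeta$ are
$$F'\zeta=-\lambda\int_Dg\zeta,\qquad F''[\zeta,\zeta]=R(\zeta)-2\lambda\operatorname{Re}\iint G(x,y)\tilde Q(x,y)\zeta(x)\zeta(y),$$
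where $\lambda>0$, $Y$, and $R$ are as follows.

- For (OCP$_S$), the matrix $-\lambda Y$ is block diagonal with blocks $\overline{S(\bar w)-S(w^\dagger)}$ and $h^2$. Thus $h^2\le\lambda\le C$. Moreover, $R(\zeta)=\sum_{i,j\le m}|\int\zeta v_iv_j|^2$.
- For (OCP$_T$), the only nonzero entries are $\lambda Y_{01}=\lambda Y_{10}=-\frac12$. Moreover, $R(\zeta)=\|G(\zeta v_0)\|_{L^2(D_0)}^2$.

Put $\nu=h^{\beta+6}(V_u-V_\ell)/(2\lambda)$, so that
$$h^{\beta+7}\le\nu\le h^{\beta+3}.\tag{4.4}$$
The first-order condition says that $\bar w=w_u$ where $g\ge\nu$, and $\bar w=w_\ell$ where $g\le-\nu$. On
$$Z=\{x\in D:|g(x)|<\nu\},$$
the control interpolates these values affinely in $g$.

Bounded variations supported in $\{|g|\le\nu'\}$ with $\nu'<\nu$ are admissible with both signs. By density, the Hessian of the regularized objective is nonnegative on $L^2(Z)$. Consequently,
$$\operatorname{Re}\iint G\,\tilde Q\,\zeta(x)\zeta(y)\le C\nu\|\zeta\|_{L^2}^2+C\|G(\zeta v_0)\|_{L^2(D_0)}^2\tag{4.5}$$
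for all real $\zeta\in L^2(Z)$ with $\int\zeta v_iv_j=0$ for all $i,j$. The last term is absent for (OCP$_S$).

### 4.2 Polynomial approximation

Let $n=\beta+2$, and fix a norm $\|\cdot\|$ on the polynomials of degree at most $2n$ on $\mathbb R^2\times\mathbb R^2$.

**Lemma 4.2.** *There is $r_1>0$ such that every $x\in\overline D$ has a real polynomial $P^x$ with the following properties. It is symmetric in its two arguments and harmonic in each. Its homogeneous parts $P_0^x,\dots,P^x_{2n}$ are bounded by $C$, and $P_0^x=g(x)$. With $g^x(y)=P^x(y-x,y-x)$, we have for $t\le r_1$*
$$M(x,t)\simeq\max_j\|P_j^x\|\,t^j,\tag{4.6}$$
$$|Q(y,y')-P^x(y-x,y'-x)|\le Ct^2\log(1/t)\,M(x,t)\quad\text{for }y,y'\in B_t(x),\tag{4.7}$$
$$|\Delta(g-g^x)|\le C\log(1/t)\,M(x,t)\quad\text{in }B_t(x).\tag{4.8}$$

*Proof.* Expand $\operatorname{Re}v_i$ and $\operatorname{Im}v_i$ about $x$ by Lemma A.1. On $B_t(x)^2$, this gives
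$$Q=\sum_{a,b}q_{ab}\,\Psi_a\otimes\Psi_b+O(t^{n+1})$$
with bounded symmetric coefficients. Put $P^x=\sum q_{ab}\,\psi_a\otimes\psi_b$. The left-hand side of (4.7) is then at most
$$Ct^2\log(1/t)\max_j\|P_j^x\|t^j+Ct^{\beta+3}.$$
The last term is at most $Ct^3M(x,t)$ by (4.2). Equivalence of norms on polynomials gives (4.6) for small $t$, and then (4.7).

Let $E(y,y')$ be the difference in (4.7). The functions $\Delta_yE$, $\Delta_{y'}E$, and $\Delta_y\Delta_{y'}E$ are bounded by $C|Q|$. Apply the interior gradient estimate on $B_{2t}(x)$ in each variable. Since $M(x,2t)\le CM(x,t)$ by (4.6), this gives $|\nabla_y\nabla_{y'}E|\le C\log(1/t)M(x,t)$ on $B_t(x)^2$. Now (4.8) follows from
$$\Delta(g-g^x)=2\,\nabla_y\cdot\nabla_{y'}E\big|_{y'=y}-2Vg .\qquad∎$$

### 4.3 Heavy points

Define the measure $\mu(A)=\operatorname{meas}(A\cap Z)/\nu$. Spreading a perturbation of unit mass over $A\cap Z$ contributes $1/\mu(A)$ to $\nu\|\zeta\|_{L^2}^2$ in (4.5). We call $x\in Z$ *heavy at scale $s$*, and write $x\in H_s$, if
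$$\mu(B_s(x))\,M(x,s)\ge L^{-2}.$$

**Proposition 4.3.** *For every disc $B_r$ and $h\le s\le r\le r_1$, we have $\mathcal N(H_s\cap B_r,s)\le L^Cr/s$.*

*Proof.* **Reduction to one degree.** For $x\in H_s$ and $1\le j\le2n$, let $\gamma_j$ be the least power of two that is at least $\max\{\|P_j^x\|,h^{\beta+1}\}$. The vector $(\gamma_j)$ takes at most $L^C$ values. It therefore suffices to cover a set $X\subset H_s$ on which it is constant.

Put $\omega(t)=\max_{j\ge1}\gamma_jt^j$. For $x\in X$, we have $|P_0^x|<\nu\le\omega(h)$. By (4.2) and (4.6), $M(x,t)\simeq\omega(t)$ for $h\le t\le r_1$.

The interval $[s,r]$ splits into at most $2n$ intervals $[t_1,t_2]$ on which $\omega(t)=\gamma_jt^j$ for a fixed $j\ge1$. By composing coverings, it suffices to prove for each of them that
$$\mathcal N(X\cap B_{\eta t_2}(x_0),t_1)\le L^Ct_2/t_1\qquad\text{for }x_0\in X,\tag{4.9}$$
where $\eta>0$ is a small constant. The constants below that restrict the choice of $\eta$ do not depend on it. Put
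$$I=[L^3t_1/\eta,\ \eta t_2],\qquad\delta(t)=L^3t_1/t+t/t_2 .$$
If $I$ is empty, (4.9) is trivial. On $I$, we have $\delta\le2\eta$.

By (4.2), $\gamma_j\ge ch^\beta$. Hence $\hat P^x=P^x_j/\gamma_j$ has norm between $\frac12$ and $1$ for $x\in X$. At scale $t$, the parts of $P^x$ of lower degree are at most $C(t_1/t)\omega(t)$, and those of higher degree are at most $C(t/t_2)\omega(t)$. So (4.7) gives
$$\frac{Q(x+t\xi,x+t\xi')}{\omega(t)}=\hat P^x(\xi,\xi')+O(\delta(t))\qquad\text{for }x\in X,\ t\in I,\ |\xi|,|\xi'|\le2.\tag{4.10}$$
Write $\partial_v=v\cdot(\nabla_\xi+\nabla_{\xi'})$. Let $x$ and $x'=x+tv$ lie in $X$, with $|v|\le1$. By (4.10), $\hat P^x(\xi+v,\xi'+v)-\hat P^{x'}(\xi,\xi')=O(\delta(t))$ for $|\xi|,|\xi'|\le1$. The parts of degrees $j$ and $j-1$ give
$$\|\hat P^x-\hat P^{x'}\|+\|\partial_v\hat P^x\|\le C\delta(t).\tag{4.11}$$
In particular, $\|\hat P^x-\hat P^{x_0}\|\le C\eta$ on $X\cap B_{\eta t_2}(x_0)$.

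**Choice of a direction.** There is a unit vector $e$ such that
$$\|\partial_e\hat P^{x_0}\|\ge c,\qquad\text{or}\qquad j\text{ is even and }(-1)^{j/2}\hat P^{x_0}(e,0)\ge c.\tag{4.12}$$
Indeed, if no $c>0$ worked for all polynomials of this type, compactness would give a nonzero one with $\partial_eP=0$ for all $e$ and, for even $j$, $(-1)^{j/2}P(\cdot,0)\le0$. Then $P(\xi,\xi')=\psi(\xi-\xi')$, where $\psi$ is harmonic and homogeneous of degree $j\ge1$. Symmetry forces $j$ to be even. But $\psi$ has mean zero on the unit circle and so takes both signs, a contradiction.

Cover $B_{\eta t_2}(x_0)$ by $Ct_2/t_1$ strips of width $t_1$ parallel to $e$. Let $X'$ be the part of $X\cap B_{\eta t_2}(x_0)$ in one strip. We claim that there is a constant $n_1$ with the following property.

> For $x\in X'$, $t\in I$, and $\theta=\delta(t)^{1/(2n+3)}$, the set $X'\cap B_t(x)$ does not contain $n_1$ points with mutual distances at least $\theta t$.

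Suppose that $x_1,\dots,x_{n_1}$ are such points, and abbreviate $\delta=\delta(t)$. Write $x_i=x+ts_ie+O(t_1)$ with $|s_i|\le1$. The $s_i$ are $\theta/2$-separated, so $|s_i|\ge\theta/4$ for some $i$. Then (4.11) gives $\|\partial_e\hat P^x\|\le C\delta/\theta$. For small $\eta$, this excludes the first alternative in (4.12). Hence $j$ is even, and
$$\hat P^x(s_ie,s_le)=b\,(s_i-s_l)^j+O(\delta/\theta),\qquad b=\hat P^x(e,0),\quad(-1)^{j/2}b\ge c.\tag{4.13}$$

**The test function.** Let $\zeta_i$ be the uniform probability density on $Z\cap B_s(x_i)$. Since $x_i$ is heavy and $s\le t_1$,
$$M(x_i,s)\le C\frac{t_1}t\,\omega(t),\qquad\nu\|\zeta_i\|_{L^2}^2=\nu\|\zeta_i\|_{L^\infty}\le L^2M(x_i,s)\le C\delta\,\omega(t).\tag{4.14}$$
Let $\Psi_a$ be the solutions from Lemma A.1 with center $x$. Choose real numbers $\sigma_i$ with $\sum|\sigma_i|=1$ such that $\zeta=\sum\sigma_i\zeta_i$ satisfies
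$$\int\zeta v_lv_{l'}=0,\qquad\int\zeta v_l\Psi_a=0,\qquad\sum_i\sigma_is_i^p=0\tag{4.15}$$
for all $l,l',a$ and $0\le p\le j/2$. The number of these linear conditions is bounded by a constant, and we take $n_1$ larger than that constant.

The function $\zeta$ is supported in $B_{2t}(x)$. By (4.15), Lemma A.1, and (4.2), every solution $v$ on $U$ with $|v|\le C$ satisfies
$$\Big|\int\zeta v_lv\Big|\le Ct^{n+1}\le C\delta\,\omega(t).\tag{4.16}$$
We apply this to $v=G(\cdot,z)$ with $z\in D_0$. Together with (4.14), it shows that the right-hand side of (4.5) is at most $C\delta\,\omega(t)$.

**The second variation.** We have $\operatorname{Re}(G\tilde Q)=Q\operatorname{Re}G-\operatorname{Im}\tilde Q\operatorname{Im}G$. Each $\operatorname{Im}G(\cdot,y')$ is a bounded solution on $U$. By (4.16), the second term contributes $O(\delta\,\omega(t))$ to (4.5).

Let $\Psi_0$ be the solution of degree zero. Lemma 2.1 (2) and Lemma A.1 give, on $B_{2t}(x)^2$,
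$$\operatorname{Re}G(y,y')=\frac1{2\pi}\log\frac t{|y-y'|}+c_t\Psi_0(y)+O(t)$$
with a constant $c_t=O(\log(1/t))$. The term with $\Psi_0$ contributes nothing, by (4.15). The remainder contributes $O(t\,\omega(t))$. Up to $O(\delta\,\omega(t))$, the left-hand side of (4.5) thus equals
$$\frac1{2\pi}\sum_{i,l}\sigma_i\sigma_l\iint Q(y,y')\log\frac t{|y-y'|}\,\zeta_i(y)\zeta_l(y').$$

Consider first $i=l$. By (4.4) and (4.14), $\|\zeta_i\|_{L^\infty}\le h^{-C}$, so the integral of the logarithm is at most $CL$. These terms are at most $CL\,M(x_i,s)\le C\delta\,\omega(t)$.

For $i\ne l$, the logarithm equals $\log(1/|s_i-s_l|)+O(\delta/\theta)$. By (4.10) and (4.13), $Q/\omega(t)$ equals $b(s_i-s_l)^j+O(\delta/\theta)$. Dividing (4.5) by $\omega(t)$, we obtain
$$b\sum_{i\ne l}\sigma_i\sigma_l(s_i-s_l)^j\log\frac1{|s_i-s_l|}\le C\delta\theta^{-2}=C\theta^{2n+1}.$$
By Lemma A.4, the left-hand side is at least $c\theta^j\ge c\theta^{2n}$. This is impossible for small $\eta$, which proves the claim.

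**Iteration.** By the claim, a covering of $X'$ with radius $t\in I$ yields one with radius $\theta t$ and at most $n_1$ times as many discs. Start at $t=\eta t_2$ and repeat until $t$ leaves $I$. We have
$$\log\frac1\theta\ge c\min\Big\{\log\frac{t_2}t,\ \log\frac t{L^3t_1}\Big\}.$$
While the first logarithm is the smaller one, it grows geometrically. Afterwards, the second one decays geometrically. Both lie between $1$ and $L$, so there are $O(\log L)$ steps.

Thus $X'$ is covered by $L^C$ discs of radius $L^3t_1/\eta$, and hence by $L^C$ discs of radius $t_1$. Summing over the strips gives (4.9). ∎

### 4.4 The zero set of the switching function

Let $\Gamma=\{x\in D:g(x)=0\}$. Below a scale at which a point of $\Gamma$ is not heavy, $g$ is close to a polynomial relative to its own size.

**Proposition 4.4.** *For every disc $B_r$ and $h\le s\le r\le r_1$, we have $\mathcal N(\Gamma\cap B_r,s)\le L^Cr/s$.*

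*Proof.* For $x\in\Gamma\cap B_r$, let $\rho(x)$ be the least $\rho\in\{s,2s,4s,\dots\}$ such that
$$x\in H_\rho,\qquad\text{or}\quad\operatorname{dist}(x,\partial D)\le\rho,\qquad\text{or}\quad\rho>r/2 .$$
There are $O(L)$ possible values. By Proposition 4.3, the set $\Gamma_\rho=\{x:\rho(x)=\rho\}$ satisfies $\mathcal N(\Gamma_\rho,\rho)\le L^Cr/\rho$. It remains to refine this covering when $\rho>s$.

Let $x\in\Gamma_\rho$ and $s\le t\le\rho/2$. Then $B_t(x)\subset D$ and $x\notin H_{\rho/2}$. Put
$$A=\sup_{B_t(x)}|g^x|,\qquad\Lambda=C\big(A/t^2+L\,M(x,t)\big).$$
By (4.7) and (4.8), $|g|\le\Lambda t^2$ and $|\Delta g|\le\Lambda$ in $B_t(x)$. By (4.2) and (4.4), $1\le\Lambda t^2/\nu\le h^{-C}$. Lemma A.3 therefore gives
$$\frac c{L\Lambda}\le\mu(B_t(x))\le\mu(B_{\rho/2}(x))<\frac1{L^2M(x,\rho/2)} .$$
Since $P_0^x=0$, (4.6) gives $M(x,\rho/2)\ge c(\rho/t)M(x,t)$. Hence $\Lambda\ge cL(\rho/t)M(x,t)$. If $t\le c_1\rho$ with a small constant $c_1$, this forces $A\ge cL(\rho/t)\,t^2M(x,t)$. By (4.7),
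$$|g^x|\le C(t/\rho)A\qquad\text{on }\Gamma\cap B_t(x).$$

By Lemma A.2, $\Gamma\cap B_t(x)$ is covered by $C/\theta$ discs of radius $\theta t$, where
$$\theta=\max\{(t/\rho)^{1/(2n)},\ s/t\}.$$
Start at $t=c_1\rho$; if this is below $s$, there is nothing to prove. Each step except the last multiplies $\log(\rho/t)$ by $1+1/(2n)$. We reach the radius $s$ after $O(\log L)$ steps, and so
$$\mathcal N(\Gamma_\rho,s)\le L^C\,\frac\rho s\,\mathcal N(\Gamma_\rho,\rho)\le L^C\,\frac rs .\qquad∎$$

### 4.5 Rounding and total variation

*Proof of Theorem 1.2.* By Proposition 4.3, $H_h$ is contained in a set of measure at most $hL^C$. For $x\in Z\setminus H_h$, (4.2) gives $\operatorname{meas}(Z\cap B_h(x))\le C\nu h^{-\beta}$. At most $Ch^{-2}$ such discs cover $Z\setminus H_h$. With (4.4), we obtain $\operatorname{meas}Z\le hL^C$.

Set $w_h=w_u$ on the cells at whose center $g>0$, and $w_h=w_\ell$ on the other cells of $D$. Then $w_h=\bar w$ outside $Z$ and the cells that meet $\Gamma$. Proposition 4.4 gives $\|w_h-\bar w\|_{L^1}\le hL^C$. Together with (4.3), this proves statements 1 and 2.

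Every edge across which $w_h$ jumps lies within distance $h$ of $\Gamma$. Hence Proposition 4.4 also gives (1.2). Radii above $r_1$ cost only a constant factor. ∎

*Proof of Corollary 1.3.* The lower bound is immediate. Theorem 1.2 provides a binary control with $J(w_h)\le J^*+hL^C$. By (1.2), $\operatorname{TV}(w_h)\le Ch\,\mathcal N(\Sigma,h)\le L^C$. Choose $h\simeq\alpha$. ∎

## 5 Conclusion

For the two planar model problems with fixed data, the gap between primal and dual bounds can be closed in quasi-polynomial time at every wave number. No regularization is needed, because optimality itself keeps the interface short.

The result is asymptotic. Its constants come partly from compactness arguments, so we obtain neither their dependence on $k$ nor a practical method. The proof uses that all fields solve one equation with a real potential, and that the separators are one-dimensional. It does not cover several frequencies, lossy materials, volume constraints, or three dimensions. For a fixed penalty $\alpha>0$, it gives only the estimate of Corollary 1.3.

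## References

[1] G. Alessandrini, L. Rondi, E. Rosset, S. Vessella. The stability for the Cauchy problem for elliptic equations. *Inverse Problems* 25, 2009.

[2] G. Angeris, J. Vučković, S. Boyd. Computational bounds for photonic design. *ACS Photonics* 6, 2019.

[3] G. Angeris, J. Vučković, S. Boyd. Heuristic methods and performance bounds for photonic design. *Opt. Express* 29, 2021.

[4] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

[5] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

[6] L. Bers. Local behavior of solutions of general linear elliptic equations. *Comm. Pure Appl. Math.* 8, 1955.

[7] H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.

[8] J. Cheeger, A. Naber, D. Valtorta. Critical sets of elliptic equations. *Comm. Pure Appl. Math.* 68, 2015.

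[9] E. Cinti, J. Serra, E. Valdinoci. Quantitative flatness results and BV-estimates for stable nonlocal minimal surfaces. *J. Differential Geom.* 112, 2019.

[10] A. Dalklint, R. E. Christiansen, O. Sigmund. On performance bounds for topology optimization. arXiv:2410.20375.

[11] N. Garofalo, F.-H. Lin. Unique continuation for elliptic operators: a geometric-variational approach. *Comm. Pure Appl. Math.* 40, 1987.

[12] B. Guo, I. Babuška. The h-p version of the finite element method. *Comput. Mech.* 1, 1986.

[13] P. Hartman, A. Wintner. On the local behavior of solutions of non-parabolic partial differential equations. *Amer. J. Math.* 75, 1953.

[14] J. Haslinger, R. A. E. Mäkinen. On a topology optimization problem governed by two-dimensional Helmholtz equation. *Comput. Optim. Appl.* 62, 2015.

[15] B. Houska, B. Chachuat. Global optimization in Hilbert space. *Math. Program.* 173, 2019.

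[16] B. Kaltenbacher, P. Manns. Locally-averaged McCormick relaxations for discretization-regularized inverse problems. arXiv:2601.01995.

[17] M. G. Krein, A. A. Nudelman. *The Markov Moment Problem and Extremal Problems.* AMS, 1977.

[18] Z. Kuang, O. D. Miller. Computational bounds to light–matter interactions via local conservation laws. *Phys. Rev. Lett.* 125, 2020.

[19] S. Leyffer, P. Manns. McCormick envelopes in mixed-integer PDE-constrained optimization. arXiv:2406.07891.

[20] I. Mazari, G. Nadin, Y. Privat. Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. *Comm. Partial Differential Equations* 47, 2022.

[21] J. S. B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. *SIAM J. Comput.* 28, 1999.

[22] M. Pokotylo, P. Manns. McCormick relaxations for PDE-constrained optimization on multi-dimensional domains. arXiv:2609.08614.

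## A Appendix

Let $\psi_a$ run through $1$ and the real and imaginary parts of $(y_1+\mathrm iy_2)^i$ for $1\le i\le n$. We write $|a|$ for the degree of $\psi_a$.

**Lemma A.1** (cf. [6, 13]). *There are $r_0,C>0$, uniform in $x\in\overline D$ and $w\in W_{\rm ad}$, and real solutions $\Psi_a$ on $B_{r_0}(x)\subset U$ with*
$$|\Psi_a(y)-\psi_a(y-x)|\le C|y-x|^{|a|+2}\log(1/|y-x|).$$
*Every solution $v$ on $B_{r_0}(x)$ with $|v|\le1$ satisfies $|v(y)-\sum_ac_a\Psi_a(y)|\le C|y-x|^{n+1}$ for some coefficients $|c_a|\le C$. They are real if $v$ is real.*

*Proof.* Let $x=0$. Let $E_i(y,z)$ be $-\frac1{2\pi}\log|y-z|$ minus its Taylor polynomial of degree $i+1$ in $y$ at $0$, which is harmonic. Then
$$|E_i(y,z)|\le C\begin{cases}(|y|/|z|)^{i+2}&\text{if }|z|\ge2|y|,\\ (|y|/|z|)^{i+1}+\big|\log(|y-z|/|z|)\big|&\text{otherwise.}\end{cases}$$
If $|f(z)|\le|z|^i$, then $T_if=\int_{B_{r_0}}E_i(\cdot,z)f(z)\,dz$ therefore satisfies $-\Delta T_if=f$ and
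$$|T_if(y)|\le C|y|^{i+2}\log(2r_0/|y|)\le Cr_0^2|y|^i .$$
For small $r_0$, the equation $\Psi_a=\psi_a+T_{|a|}(V_w\Psi_a)$ is solved by contraction in the norm $\sup|f(y)|/|y|^{|a|}$. This proves the first statement.

Let $v$ be a solution with $|v|\le C|y|^i$, where $i\le n$. Then $v-T_i(V_wv)$ is harmonic and $O(|y|^i)$. It thus equals $\sum_{|a|=i}c_a\psi_a+O(|y|^{i+1})$ with bounded coefficients. Hence $v-\sum_{|a|=i}c_a\Psi_a$ is a solution of size $O(|y|^{i+1})$. Induction on $i$ proves the second statement. ∎

**Lemma A.2.** *Let $f$ be a real polynomial of degree at most $N$ on $\mathbb R^2$ with $\sup_{B_1}|f|=1$, and let $0<\theta\le1$. Then $\{y\in B_1:|f(y)|\le C_0\theta^N\}$ is covered by $C(N,C_0)/\theta$ discs of radius $\theta$.*

*Proof.* The claim is trivial for constant $f$. By the Remez inequality [4], $\operatorname{meas}\{y\in B_3:|f|\le\gamma\}\le C(N)\gamma^{1/N}$. Hence only $O(1/\theta)$ squares of a grid of mesh size $\theta$ meet $B_1$ and lie inside the sublevel set.

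Any other square that meets the set meets one of the curves $f=\pm C_0\theta^N$. These have a bounded number of components, and each meets every line of a generically placed grid in at most $N$ points. So they meet $O(1/\theta)$ squares in $B_3$. ∎

**Lemma A.3.** *Let $g(0)=0$, $|g|\le\Lambda t^2$, and $|\Delta g|\le\Lambda$ in $B_t\subset\mathbb R^2$. For $0<\nu\le\Lambda t^2$,*
$$\operatorname{meas}\{y\in B_t:|g(y)|<\nu\}\ge\frac{c\,\nu}{\Lambda\,(1+\log(\Lambda t^2/\nu))}.$$

*Proof.* By scaling, let $t=\Lambda=1$. The Newton potential gives $\gamma:=|\nabla g(0)|\le C$, and $|\nabla g-\nabla g(0)|\le C\rho\log(1/\rho)$ in $B_\rho$ for $\rho\le\frac12$. Put $K=C_2(1+\log(1/\nu))$ with $C_2$ large, and $\rho_0=\frac1{10}\sqrt{\nu/K}$. Then $\gamma\le K$, and $|\nabla g-\nabla g(0)|\le K\rho$ in $B_\rho$ for $\rho_0\le\rho\le\frac12$.

If $\gamma^2\le K\nu$, then $|g|<\nu$ in $B_{\rho_0}$, which has area $c\nu/K$.

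Otherwise, take $\rho=\gamma/(10K)\ge\rho_0$ and rotate so that $\nabla g(0)=(\gamma,0)$. In $B_\rho$, the gradient differs from this vector by at most $\gamma/10$. For each $|y_2|\le\rho/2$, the function $g(\cdot,y_2)$ therefore has a zero with $|y_1|\le\rho/18$. Within horizontal distance $\nu/(100\gamma)\le\rho/10$ of this zero, $|g|<\nu$. These segments fill an area of at least $c\rho\nu/\gamma\ge c\nu/K$. ∎

**Lemma A.4.** *Let $j\ge2$ be even and let $s_1,\dots,s_N\in\mathbb R$ be $\theta/2$-separated. Let $\sigma_i\in\mathbb R$ satisfy $\sum|\sigma_i|=1$ and $\sum\sigma_is_i^p=0$ for $0\le p\le j/2$. Then*
$$\mathcal E:=(-1)^{j/2}\sum_{i\ne l}\sigma_i\sigma_l(s_i-s_l)^j\log\frac1{|s_i-s_l|}\ge c(j,N)\,\theta^j .$$

*Proof.* Under these moment conditions, the Fourier representation of thin-plate splines [7, Chapter 8] reads
$$\mathcal E=c_j\int_{\mathbb R}\Big|\sum_i\sigma_i\exp(\mathrm is_i\xi)\Big|^2|\xi|^{-j-1}\,d\xi,\qquad c_j>0 .$$
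Choose $l$ with $|\sigma_l|\ge1/N$. Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$, and put $\chi_\theta=\chi((\cdot-s_l)/\theta)$. Fourier inversion and the Cauchy–Schwarz inequality give
$$N^{-2}\le\Big|\sum_i\sigma_i\chi_\theta(s_i)\Big|^2\le C\,\mathcal E\int_{\mathbb R}|\hat\chi_\theta(\xi)|^2|\xi|^{j+1}\,d\xi\le C\,\mathcal E\,\theta^{-j}.\qquad∎$$
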